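# Dissipation bounds on the rate of forgetting in one-dimensional chains with bounded positive rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy production is known to limit how fast statistical divergences and mutual information can change. Here it is shown to limit also how slowly they can decay in one dimension. We consider chains of $n$ finite-state sites whose single-site jump rates have finite range and lie between $\gamma$ and $\kappa\gamma$. The rates may otherwise depend arbitrarily on position and time. If the entropy produced up to a time $t\ge C\gamma^{-1}\ln 2n$ is $\Sigma$, then all f-divergences, and the mutual information with the initial state, decay at a mean rate of at least $c\gamma e^{-C\Sigma/\gamma t}$. The constants depend only on the number of states per site, the range and $\kappa$. Keeping one bit for such a time therefore costs an entropy of order at least $\gamma t\ln\gamma t$. A periodically driven chain with four states per site, range two and a fixed large $\kappa$ attains this order. For translation-invariant, time-independent rates on the infinite line, we prove the positive rates conjecture below a dissipation threshold: if one translation-invariant stationary state produces sufficiently little entropy per site, the system is exponentially ergodic.

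*Keywords:* rate of f-divergence, rate of mutual information, entropy production, memory lifetime, positive rates conjecture, stochastic thermodynamics.

## I. Introduction

Statistical divergences between two solutions of the same master equation never increase, and their decay measures how quickly a system forgets its initial state. Stochastic thermodynamics provides upper bounds on the speed of such changes [1,2]. In particular, Karbowski [3] bounded the rates of the Tsallis, Rényi and Kullback-Leibler divergences, and of mutual information, by temporal Fisher information, activity and entropy production. These bounds say that fast change is expensive. A memory needs the opposite kind of statement, because its task is to make the rate of information loss small in spite of noise.

This question is sharpest in one dimension. A two-dimensional ferromagnet holds a bit in equilibrium for a time that grows rapidly with its size (see [4] for an information-theoretic study). A chain with bounded, finite-range, positive rates and detailed balance instead forgets exponentially fast [5,6]. The *positive rates conjecture* asserted that such chains forget even without detailed balance [7]. It is false. Tsirelson built a reliable inhomogeneous chain [8], and Gács built a translation-invariant one [9]. Irreversibility can thus stabilize memory, as Bennett and Grinstein stressed [10], but these constructions do not tell how much irreversibility is necessary.

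Apart from weak-coupling criteria [7], ergodicity without detailed balance has been proved under structural assumptions. Examples are attractive nearest-neighbor systems [11], perturbations of ferromagnetic dynamics [12], certain one-sided or patch-positive systems [13], and systems with a stationary product measure [14]. On the thermodynamic side, recent work treats the dissipation needed to store a positive density of bits under persistent noise [15], and to maintain conditional correlations in a steady state [16]. For dynamics with detailed balance, small entropy production is known to imply an approximate Markov property [17]. To our knowledge, none of these works bounds the lifetime of a single bit in a general chain by its dissipation.

In this work three results are obtained for chains with finite-range, single-site jump rates bounded above and below.

1. The decay rate of every f-divergence, and of mutual information, is at least exponentially small in the total dissipated power, after a transient logarithmic in the length (Theorem 1).
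2. For translation-invariant, time-independent rates, the positive rates conjecture holds below a strictly positive entropy production per site (Theorem 2).
3. For one fixed class of rates, a periodically driven chain attains the exponential dependence in the first result (Theorem 3). In this class the least power that keeps a bit for a time $t$, in a chain of at most $e^{c\gamma t}$ sites, is of order $\gamma\ln\gamma t$.

The main step is Lemma 3. It shows that a region obeying detailed balance relaxes *conditionally on its entire exterior*, however far the exterior is from equilibrium. This excludes information hidden in long-range correlations.

## II. Preliminaries

### A. Chains with positive rates and their entropy production

Consider sites $1,\dots,n$, each with $q\ge2$ states. We write $x'\sim_i x$ if the configurations $x$ and $x'$ differ exactly at site $i$. Fix a range $r\ge1$. A function of such a jump is *local* if it depends only on $x_i'$ and on the $x_k$ with $|k-i|\le r$. The probabilities obey

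$$
\dot p_t(x)=\sum_i\sum_{x'\sim_i x}\big[p_t(x')w_t(x',x)-p_t(x)w_t(x,x')\big], \tag{1}
$$

where the rates $w_t(x,x')$ are local, piecewise continuous in $t$, and satisfy

$$
\gamma\le w_t(x,x')\le\kappa\gamma . \tag{2}
$$

Positive constants $c,C$ depend only on $q,r,\kappa$ and may change from line to line. In all proofs we set $\gamma=1$.

With the fluxes $F=p_t(x)w_t(x,x')$ and $F'=p_t(x')w_t(x',x)$, the entropy production rate at site $i$ and the total entropy production are [18]

$$
\sigma_i=\frac12\sum_{x,\;x'\sim_i x}(F-F')\ln\frac F{F'},\qquad
\Sigma(t)=\int_0^t\sum_i\sigma_i\,dt' . \tag{3}
$$

The quantity $(F-F')\ln(F/F')$ is at least $4(\sqrt F-\sqrt{F'})^2$, and at least $2(F-F')^2/(F+F')$. The second bound and the Cauchy-Schwarz inequality give, as in [1,3],

$$
\sum_{x,\;x'\sim_i x}|F-F'|\le\sqrt{2q\kappa\gamma\,\sigma_i}. \tag{4}
$$

### B. Statistical divergences and the contraction coefficient

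Let $\|\cdot\|$ be the total variation distance, with values in $[0,1]$. Let $P_t(x,\cdot)$ be the solution of Eq. (1) started from $x$, and put

$$
\eta(t)=\max_{x,y}\|P_t(x,\cdot)-P_t(y,\cdot)\| . \tag{5}
$$

This is the Dobrushin coefficient of the evolution, and it is nonincreasing in $t$. Every Markov kernel contracts every f-divergence at least by its Dobrushin coefficient [19]. Thus, for any two solutions and any message $M$ encoded in the initial state,

$$
D_f(p^{(1)}_t\|p^{(2)}_t)\le\eta(t)\,D_f(p^{(1)}_0\|p^{(2)}_0),\qquad
I(M;X_t)\le\eta(t)\,I(M;X_0). \tag{6}
$$

This covers the Kullback-Leibler divergence $D_{KL}$ and the Tsallis divergences of positive order. An unbiased bit can be written at time $0$ and read at time $t$ with error probability at most $1/4$ exactly when $\eta(t)\ge1/2$.

### C. A coupling

Let $|x-y|$ be the Hamming distance. The Wasserstein distance $W(\mu,\nu)$ is the least mean Hamming distance among couplings of $\mu$ and $\nu$.

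**Lemma 1.** Consider a time interval of length $T\ge1$.

(i) From any initial state, every pattern on a set $A$ has final probability at least $c^{|A|}$.

(ii) The final laws from $x$ and $y$ are at total variation distance at most $1-e^{-C|x-y|}$.

(iii) If $x$ and $y$ differ only at $j$, the two evolutions can be coupled so that they differ only within a random distance $\xi$ of $j$, with $\langle e^{\xi}\rangle\le e^{CT}$.

*Proof.* Give each site $i$ and symbol $a$ two Poisson clocks. A reset clock of rate $1$ sets $x_i=a$. An update clock of rate $\kappa$ does so with probability $(w-1)/\kappa$, decided by an attached uniform number. Use the same clocks and numbers for all initial states.

For (i), require at each site of $A$ that the last ring in the final unit of time be the appropriate reset. For (ii), require that during the first unit of time every site of disagreement is reset, and that no update clock rings within distance $r$ of these sites. The two copies then coincide. For (iii), each end of the region of disagreement advances by at most $r$ sites at a time, at a rate at most $rq\kappa$. ∎

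## III. Lower bound on the decay rates of divergences and mutual information

**Theorem 1.** Let the rates be local and satisfy Eq. (2). Let $\Sigma(t)$ be the entropy production of any one solution of Eq. (1). If $\gamma t\ge C\ln 2n$, then

$$
\eta(t)\le\exp\Big[-c\,\gamma t\;e^{-C\Sigma(t)/\gamma t}\Big]. \tag{7}
$$

By Eq. (6), the same factor contracts all f-divergences and the mutual information. The solution that defines $\Sigma$ need not be one of those being compared.

The proof uses three parameters: a duration $T\ge1$, an integer $K\ge1$ and a tolerance $\varepsilon>0$. They are fixed in Lemma 4. A *window* is a time interval of length $T$. For a site $j$, let $B_l$ be the set of sites within distance $K+lr$ of $j$, and put $V=B_{K+1}$ and $\bar V=B_{K+2}$.

### A. Weak dissipation forces approximate detailed balance

Call $j$ *quiet* during a window if there is a positive function $\pi$ of $x_{\bar V}$ with two properties. First, for jumps at sites of $V$, the ratio $\pi(x')/\pi(x)$ is local and lies between $1/(2\kappa)$ and $2\kappa$. Second,

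$$
\int_{\rm window}\max_x\sum_{i\in V}\sum_{x'\sim_i x}
\Big|w_t(x,x')-w_t(x',x)\frac{\pi(x')}{\pi(x)}\Big|\,dt\le\varepsilon . \tag{8}
$$

Being quiet is a property of the rates alone.

**Lemma 2.** There is $s_*=s_*(q,r,\kappa,K,T,\varepsilon)>0$ with the following property. If some solution has $s:=\int_{\rm window}\sum_{i\in\bar V}\sigma_i\,dt\le s_*$, then $j$ is quiet during that window.

*Proof.* Here the constants in $O(\cdot)$ may also depend on $K$ and $T$. Let $\rho_t$ be the marginal of the solution on $\bar V$, and let $\rho$ be its value at the end of the window. Only jumps in $\bar V$ change this marginal, so Eq. (4) gives $\|\rho_t-\rho\|=O(\sqrt s)$ throughout the window.

The rates at sites of $V$ depend only on $x_{\bar V}$. Sum their currents over the other sites, apply Eq. (4), and replace $\rho_t$ by $\rho$. For every jump in $V$ this gives

$$
\int\big|\rho(x)w_t(x,x')-\rho(x')w_t(x',x)\big|\,dt=O(\sqrt s).
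$$

By Lemma 1(i), $\rho\ge c^{|\bar V|}$. Therefore

$$
\int\Big|\frac{w_t(x,x')}{w_t(x',x)}-\frac{\rho(x')}{\rho(x)}\Big|\,dt=O(\sqrt s). \tag{9}
$$

So $\rho(x')/\rho(x)$ is within $O(\sqrt s)$ of the time average of the ratio of rates. That average is local and lies in $[1/\kappa,\kappa]$.

Consider the functions $h(x_{\bar V})$ for which $h(x')-h(x)$ is local for all jumps in $V$. They form the solution space of a finite system of linear equations. Only finitely many such systems occur, according to the position of $j$ relative to the ends of the chain. For small $s$, the function $\ln\rho$ satisfies these equations up to $O(\sqrt s)$. Hence it lies within $O(\sqrt s)$ of an exact solution $\ln\pi$. By Eq. (9), this $\pi$ has both required properties when $s$ is small enough. ∎

### B. Local relaxation conditional on the exterior

Let $j$ be quiet. For jumps in $V$ define

$$
\tilde w_t(x,x')=\min\Big\{w_t(x,x'),\;w_t(x',x)\frac{\pi(x')}{\pi(x)}\Big\},
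$$

and keep $\tilde w=w$ elsewhere. These rates are local and lie between $1/(2\kappa)$ and $\kappa$. In $V$ they obey detailed balance with respect to $\pi$. In this subsection, $p$ and $\sigma_i$ refer to the dynamics with rates $\tilde w$.

For an interval $B\subset V$, write $x=(u,z)$, where $u=x_B$ and $z$ is the configuration of *all* the remaining sites. Put $\pi(u|z)=\pi(u,z)/\sum_v\pi(v,z)$. This depends only on the part of $z$ within distance $r$ of $B$. It is at least $\theta^{|B|}$, where $\theta=1/(2\kappa q)$. Define

$$
G_B=\sum_z p(z)\,D_{KL}\big(p(\cdot|z)\,\|\,\pi(\cdot|z)\big)\le|B|\ln(1/\theta).
$$

We use the one-dimensional entropy inequality

$$
\alpha\,G_B\le\sum_{i\in B}\sigma_i , \tag{10}
$$

where $\alpha>0$ depends only on $q,r,\kappa$. Inequalities of this type are classical [6]. Appendix A proves the uniform version needed here.

**Lemma 3.** For every distribution at the start of the window, at its end

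$$
G_{B_0}\le CK\big(e^{-cT}+e^{-cK}\big), \tag{11}
$$

with constants independent of $K$ and $T$.

*Proof.* Take $B=B_l$ with $0\le l\le K$, and let $g(x)=\ln[p(u|z)/\pi(u|z)]$. After the initial instant all probabilities are positive, and

$$
\dot G_B=\sum_i\Gamma_i,\qquad
\Gamma_i=\sum_{x,\;x'\sim_i x}p(x)\tilde w(x,x')\,[g(x')-g(x)].
$$

There are three kinds of sites.

*Sites in $B$.* Detailed balance gives $\Gamma_i=-\sigma_i$.

*Sites farther than $r$ from $B$.* The rate of the jump $z\to z'$ does not depend on $u$, and $\pi(u|z')=\pi(u|z)$. Hence

$$
\Gamma_i=-\sum_{z,\;z'\sim_i z}p(z)\,\tilde w(z,z')\,D_{KL}\big(p(\cdot|z)\|p(\cdot|z')\big)\le0 .
$$

Detailed balance is not needed at these sites.

*Sites in the shell $B_{l+1}\setminus B_l$.* Put $\nu(x)=p(z)\pi(u|z)$. For a jump $z\to z'$ let

$$
A=\sum_u p(x)\tilde w(x,x'),\qquad \hat A=\sum_u\nu(x)\tilde w(x,x'),
$$

and let $A',\hat A'$ be the same sums for the reverse jump. By detailed balance, the ratio $\nu(x)\tilde w(x,x')/[\nu(x')\tilde w(x',x)]$ does not depend on $u$. It therefore equals $\hat A/\hat A'$. Since $g=\ln(p/\nu)$,

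$$
\Gamma_i=-\sigma_i+\frac12\sum_{z,z'}(A-A')\ln\frac{\hat A}{\hat A'} .
$$

The log-sum inequality gives $\frac12\sum(A-A')\ln(A/A')\le\sigma_i$. Consequently

$$
\Gamma_i\le\sum_{z,z'}|A-A'|\,\Big|\ln\frac{\hat A}{A}\Big|,
\qquad
\sum_{z,z'}\big(\sqrt A-\sqrt{A'}\big)^2\le\frac{\sigma_i}2 . \tag{12}
$$

The numbers $A/p(z)$ and $\hat A/p(z)$ are the averages of the same rate under $p(\cdot|z)$ and $\pi(\cdot|z)$. That rate is bounded above and below, so

$$
|\ln(\hat A/A)|\le C\,\|p(\cdot|z)-\pi(\cdot|z)\|.
$$

This shows that $\Gamma_i\le C$. By Pinsker's inequality it also gives $\sum A\ln^2(\hat A/A)\le CG_B$. Now insert

$$
|A-A'|\le(\sqrt A-\sqrt{A'})^2+2\sqrt A\,|\sqrt A-\sqrt{A'}|
$$

into Eq. (12). The Cauchy-Schwarz inequality yields $\Gamma_i\le C\sigma_i+C\sqrt{\sigma_iG_B}$.

Write $G_l=G_{B_l}$ and $s_l=\min\{1,\sum_{i\in B_{l+1}\setminus B_l}\sigma_i\}$. A shell has at most $2r$ sites. The two bounds on $\Gamma_i$ therefore show that it contributes at most $\alpha G_l/2+C_1s_l$, for a constant $C_1$. The sum $\sum_{i\in B_l}\sigma_i$ is at least $\alpha G_l$, and also at least $\sum_{k<l}s_k$. Thus

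$$
\dot G_l\le-\frac\alpha4G_l-\frac14\sum_{k<l}s_k+C_1s_l . \tag{13}
$$

We absorb the last term by averaging over nested intervals, a device familiar from entropy estimates for marginals [20]. Choose $\lambda\in(0,1)$ with $\lambda/[4(1-\lambda)]=C_1$, and put $\Phi=\sum_{l=0}^K\lambda^lG_l$. In the resulting bound on $\dot\Phi$, the coefficient of $s_l$ is

$$
C_1\lambda^l-\frac14\sum_{k=l+1}^K\lambda^k=C_1\lambda^K .
$$

Since $s_l\le1$, we get $\dot\Phi\le-\alpha\Phi/4+C_1(K+1)\lambda^K$. Initially $\Phi\le CK$, and always $G_0\le\Phi$. Integration gives Eq. (11). ∎

### C. Contraction at quiet sites

Let $\mu_x$ be the law at the end of a window, under the original rates, when the window starts from $x$.

**Lemma 4.** One can fix $T,K,\varepsilon$, depending only on $q,r,\kappa$, so that the following holds whenever $x$ and $y$ differ only at $j$. If $j$ is quiet, then $W(\mu_x,\mu_y)\le1/2$. In every case $W(\mu_x,\mu_y)\le C$.

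*Proof.* The last statement follows from Lemma 1(iii) once $T$ is fixed.

Let $j$ be quiet, and let $\mathcal K$ be the kernel that resamples $x_{B_0}$ from $\pi(\cdot|z)$. By Eq. (8), the evolutions with rates $w$ and $\tilde w$ can be coupled to agree except with probability $\varepsilon$. Lemma 3 and Pinsker's inequality give

$$
\|\mu_x-\mu_x\mathcal K\|\le\zeta:=2\varepsilon+C\sqrt K\,(e^{-cT}+e^{-cK}).
$$

These two laws have the same marginal outside $B_0$. Coupling them conditionally on $z$ gives $W(\mu_x,\mu_x\mathcal K)\le(2K+1)\zeta$. The same holds for $y$.

Next, couple $\mu_x$ and $\mu_y$ as in Lemma 1(iii) and apply $\mathcal K$ to both. If $\xi\le K$, the two exteriors agree and we use the same new sample. Otherwise the results differ in at most $2\xi+1$ sites. Hence $W(\mu_x\mathcal K,\mu_y\mathcal K)\le Ce^{CT-K/2}$, and

$$
W(\mu_x,\mu_y)\le2(2K+1)\zeta+Ce^{CT-K/2}.
$$

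Take $K=\lceil C_2T\rceil$ with a large constant $C_2$. Then take $T$ large, and finally $\varepsilon$ small. ∎

### D. From local contraction to global forgetting

The last step combines path coupling [21] with a Harris-type argument [22].

**Lemma 5.** Consider the first $N\ge2+8\ln n$ consecutive windows. Let $b$ be the number of pairs (site, window) that are not quiet. Then

$$
\eta(NT)\le\exp\big[-cNe^{-Cb/N}\big]. \tag{14}
$$

*Proof.* Let $b_l$ sites fail to be quiet in window $l$. Change $x$ into $y$ one site at a time. Lemmas 4 and 1(ii) give, for a constant $C_3\ge2$,

$$
W(\mu_x,\mu_y)\le\tfrac12|x-y|+C_3b_l,\qquad
\|\mu_x-\mu_y\|\le1-e^{-C_3|x-y|}.
$$

By Kantorovich duality, $W$ depends only on $\mu_x-\mu_y$. So there is an optimal coupling that leaves the common mass in place, and it realizes both bounds at once.

Use this coupling in every window, starting from any two configurations. Let $\Delta_l$ be the Hamming distance after $l$ windows, and put $u_l=\Pr(\Delta_l>0)$ and $v_l=\langle\Delta_l\rangle$. Copies that have met stay together. Using Jensen's inequality for the second bound, we obtain

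$$
v_l\le\tfrac12v_{l-1}+C_3b_lu_{l-1},\qquad
u_l\le u_{l-1}\big(1-e^{-C_3v_{l-1}/u_{l-1}}\big).
$$

Both right-hand sides are nondecreasing in $u_{l-1}$ and $v_{l-1}$. Define $M_0=n$, $U_0=1$, and

$$
M_l=\tfrac34M_{l-1}+2C_3b_l+1,\qquad U_l=U_{l-1}\big(1-e^{-C_3M_{l-1}}\big).
$$

Since $M_{l-1}\ge1$, we have $U_{l-1}\le\frac32U_l$. Induction then gives $u_l\le U_l$ and $v_l\le U_lM_l$.

There are at least $N/3$ indices with $N/2\le l<N$. For them $n(3/4)^l\le1$, so the average of $M_l$ over these indices is at most $5+24C_3b/N$. Finally, $-\ln U_N\ge\sum_{l<N}e^{-C_3M_l}$, and convexity of the exponential gives Eq. (14). ∎

*Proof of Theorem 1.* Take $N=\lfloor t/T\rfloor$. By Lemma 2, each pair that is not quiet has entropy production greater than $s_*$ in its set $\bar V$ during its window. Each site belongs to a bounded number of these sets, so $b\le C\Sigma(t)$. Lemma 5 and the monotonicity of $\eta$ give Eq. (7). ∎

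## IV. A dissipation threshold for the positive rates conjecture

Now let the sites form the line $\mathbb Z$. Assume that the rates are local, time independent and translation invariant, and that they satisfy Eq. (2). The process exists and has at least one translation-invariant stationary measure $\mu$ [7]. The entropy production per site of such a measure is

$$
\sigma(\mu)=\Big\langle\sum_{x'\sim_0x}w(x,x')\ln\frac{w(x,x')}{w(x',x)}\Big\rangle_\mu . \tag{15}
$$

**Theorem 2.** There is $\sigma_c=\sigma_c(q,r,\kappa)>0$ with the following property. If $\sigma(\mu)\le\gamma\sigma_c$ for one translation-invariant stationary measure $\mu$, then $\mu$ is the only stationary measure. Moreover, for every initial configuration $x$ and every finite interval $A$, the marginals on $A$ satisfy

$$
\|P_t(x,\cdot)_A-\mu_A\|\le C|A|\,e^{-c\gamma t}. \tag{16}
$$

*Proof.* Put $\sigma_c=s_*/(2T|\bar V|)$. For a long interval $\Lambda$, the marginal $\mu_\Lambda$ is stationary for the finite process with rates $\bar w=\langle w\,|\,x_\Lambda\rangle_\mu$. These rates lie in $[1,\kappa]$. They equal $w$ except at the $2r$ sites nearest the ends.

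In a stationary state, the total entropy production rate equals the mean of $\sum\bar w(x,x')\ln[\bar w(x,x')/\bar w(x',x)]$. For this finite process we thus have

$$
\sum_{i\in\Lambda}\sigma_i\le|\Lambda|\,\sigma_c+C .
$$

Divide the interior of $\Lambda$ into translates of $\bar V$. If $\Lambda$ is long enough, one of them has $\sum_{i\in\bar V}\sigma_i\le2|\bar V|\sigma_c=s_*/T$. The proof of Lemma 2 applies there with the constant marginal $\rho=\mu_{\bar V}$, because Lemma 1(i) also holds on $\mathbb Z$. So one site is quiet. By invariance, every site is quiet in every window.

Let $t\ge1$. Enlarge $A$ by $\lceil Ct\rceil$ sites on each side, and freeze the exterior at a fixed symbol. This defines a finite chain of length $n=|A|+2\lceil Ct\rceil$. By the front estimate in Lemma 1(iii), for large $C$ it agrees with the infinite process on $A$ at time $t$, except with probability $e^{-t}$.

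In this chain only a bounded number of sites, near the ends, can fail to be quiet. Lemma 5 gives $\eta(t)\le e^{-ct}$ whenever $t\ge C\ln2n$. Comparing $x$ with an initial state drawn from $\mu$ proves Eq. (16) in that case. In the remaining cases Eq. (16) is trivial after adjusting the constants. Uniqueness follows from Eq. (16). ∎

Thus every counterexample to the conjecture in this class dissipates more than $\gamma\sigma_c$ per site in each of its translation-invariant stationary states. By the result of Gács [9], the hypothesis on $\sigma(\mu)$ cannot be dropped in general.

## V. Sharpness of the bound: a driven memory

Plain concatenation of repetition codes keeps a bit for a time $t$ with a power of order $(\ln t)^a$, where $a>1$. To reach $a=1$, we store many copies of the bit in a hierarchy of high-rate codes and correct the higher levels only rarely. The use of growing codes to keep the total rate positive follows Yamasaki and Koashi [23]. The additional point here is an exponential tail for the number of corrupted copies, uniformly in the number of levels.

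**Theorem 3.** There are absolute constants $\kappa_0$ and $C$ with the following property. For each integer $m\ge3$ there is a chain with $q=4$, $r=2$, $\kappa=\kappa_0$, $n\le m^C$ and time-periodic rates, such that for all $t$ and every initial distribution

$$
\eta(t)\ge1-C(1+\gamma t)\,e^{-m/2},\qquad
\Sigma(t)\le Cm\,\gamma t+m^{C\ln m}. \tag{17}
$$

### A. Noisy circuits as jump processes

A *circuit* acts on a row of bits in discrete steps. A *location* is a pair (bit, step). At an active location, $x_i$ is replaced by a prescribed function $f$ of $x_{i-2},\dots,x_{i+2}$. At an idle location the result is arbitrary. A *fault* is a wrong result at an active location. A random set of locations is *$\epsilon$-sparse* if it contains any $s$ given locations with probability at most $\epsilon^s$.

To run a circuit, give site $i$ the state $(x_i,y_i)\in\{0,1\}^2$. Give every transition at that site the noise rate $1$. A step consists of two halves, each of duration $\kappa^{-1/2}$. At an active site a further clock of rate $\kappa-1$ sets $y_i=f$ during the first half, and $x_i=y_i$ during the second.

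Call an active location noisy if a noise clock rings there, or if the driving clock is silent during one of the halves. These events are independent, with a probability $\epsilon_0$ that tends to zero as $\kappa\to\infty$. A fault requires that the location itself, or one of the at most four others it reads, be noisy. So $s$ given faults require at least $s/5$ noisy locations among at most $5s$. The faults therefore lie in a $32\epsilon_0^{1/5}$-sparse set determined by the clocks.

We need a one-dimensional fault-tolerance statement of the standard kind [8,24]. It is proved in Appendix B.

**Lemma 6.** There are constants $b_0,b_1,C_0$ such that every circuit on an interval has a *depth-$d$ simulation* for each $d\ge0$. A logical bit occupies a block of $b_0^d$ bits, and a logical step takes $b_1^d$ steps. The logical value of a block is an iterated majority of some of its bits. The following properties hold.

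(i) For $d'\le d$, the depth-$d$ simulation is the depth-$d'$ simulation of the depth-$(d-d')$ simulation, and logical values compose accordingly. Intervals that do not interact in the circuit do not interact in the simulation.

(ii) Fault-free simulated identity steps preserve the logical value of an initially constant block.

(iii) Suppose that the faults lie in an $\epsilon$-sparse set. From the third logical step on, each logical location is correct outside an event of probability at most $(C_0\epsilon)^{2^d}$, whatever the initial configuration. This event is determined by the sparse set within the simulated interval, during that logical step and the two preceding ones.

Write $\delta=C_0\epsilon$. It can be made as small as we wish by the choice of $\kappa_0$.

### B. A hierarchy of stores

Set $m_0=1$ and $d_k=(k+1)(k+4)$. For $k\ge1$ put

$$
g_k=4^{k+1},\qquad g_k'=g_k-2^k\log_2g_k,\qquad m_k=g'_km_{k-1}.
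$$

Then $g_k'/g_k=1-(k+1)2^{-k-1}\ge1/2$, and therefore

$$
\prod_k\frac{g_k}{g_k'}<\infty,\qquad 2^{k(k+2)}\le m_k\le2^{d_{k-1}}. \tag{18}
$$

The Varshamov bound provides a systematic binary linear code of length $g_k$, dimension $g_k'$ and distance at least $2^k+1$. We decode it cautiously. If the received word is within distance one of a codeword, we replace it by that codeword. Otherwise we leave it unchanged. We then read the systematic bits.

A single error is thus removed. A wrong correction adds at most one error, and it requires at least $2^k$ errors to be present. Hence decoding multiplies the number of errors by at most $1+2^{-k}$.

A *store of level $k$* is a circuit that opens and closes with two identity steps of depth $d_k$ on its whole interval. Its input is the word of logical values of its first $m_k$ blocks after the opening steps. Its output is the corresponding word at the end. A store of level $0$ is one block performing two identity steps, which serve as both opening and closing.

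For $k\ge1$, the interval contains $g_k$ disjoint *lanes*, each long enough for a store of level $k-1$, and some workspace. All intervals are aligned with the blocks. After its opening steps the store does the following.

1. Working at depth $d_{k-1}$, it computes its input by taking iterated majorities. It splits the input into $m_{k-1}$ words and encodes each. It sends the $i$th bit of every codeword to lane $i$, and performs two identity steps.
2. It runs $R_k$ stores of level $k-1$ in succession in each lane. The workspace is idle, except that it joins in the final two identity steps.
3. Working again at depth $d_{k-1}$, it collects and decodes the words. It fills each of its $m_k$ output blocks with the corresponding decoded bit, and performs its closing steps.

The Boolean circuits in stages 1 and 3 have size polynomial in $m_k$, $g_k$ and $b_0^{d_k}$. By using swaps, a Boolean circuit of size $S$ can be run with $O(S)$ extra bits, in a time polynomial in $S$ and the length of the row. By induction, the length of the store is at most $e^{Ck^2}$. So is the number of active locations outside its substores. Choose $R_k=\lceil e^{Ck^2}\rceil$ to exceed that number. The duration of the store is then at most $e^{Ck^3}$.

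Let $a_k$ be the mean number of active locations per step. Our choice of $R_k$ gives $a_k\le g_ka_{k-1}+1$. Dividing by $m_k$ and using Eq. (18), we find

$$
a_k\le Cm_k . \tag{19}
$$

### C. The number of corrupted bits

Call a store of level $k\ge1$ *broken* if an exceptional event of Lemma 6(iii) occurs at a depth-$d_{k-1}$ location in stage 1, in stage 3, or in the opening steps of a substore. Each such location is preceded by two simulated steps within the store, on the whole interval or on its lane, so the lemma applies.

Choose $C_4\ge1$ so that $N_k=e^{C_4k^2}$ bounds both the number of these locations and the number $g_kR_k$ of substores. The store is broken with probability at most $N_k\delta^{2^{d_{k-1}}}$.

Define a random variable $Z$ for each store. At level $0$ put $Z=0$. At level $k\ge1$ put

$$
Z=\begin{cases}
m_k, & \text{if the store is broken},\\
0, & \text{if it is not broken and at most one substore has } Z>0,\\
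(1+2^{-k})\sum_{\rm substores}Z, & \text{otherwise}.
\end{cases}
$$

A single substore affects at most one bit of each codeword. By the properties of the decoder and Lemma 6, $Z$ therefore bounds the Hamming distance between input and output, for every initial configuration. It depends only on the clocks in the space-time rectangle of the store. In particular, the variables of distinct substores are independent.

Put $\beta_k=\prod_{j>k}(1+2^{-j})\in[1,3]$. We claim that for small $\delta$ every store of level $k$ satisfies

$$
\big\langle e^{\beta_kZ}\,\mathbf 1_{Z>0}\big\rangle\le\phi_k:=e^{-4C_4(k+4)^2}. \tag{20}
$$

This is trivial for $k=0$. For $k\ge1$, note that $\beta_k(1+2^{-k})=\beta_{k-1}$ and $N_k\phi_{k-1}\le1$. Sum over the sets of at least two substores with $Z>0$. By independence and Eq. (18), the left-hand side of Eq. (20) is at most

$$
N_k(e^3\delta)^{2^{d_{k-1}}}+\sum_{l\ge2}\frac{(N_k\phi_{k-1})^l}{l!}
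\le N_k(e^3\delta)^{2^{k(k+3)}}+(N_k\phi_{k-1})^2 . \tag{21}
$$

The last term is at most $\phi_k/2$, because $8(k+3)^2-2k^2\ge4(k+4)^2+1$. One sufficiently small $\delta$ makes the first term at most $\phi_k/2$ for all $k$. This proves Eq. (20) and fixes $\kappa_0$.

*Proof of Theorem 3.* Choose $k$ with $m_k\le m<m_{k+1}$. Take the interval of a store of level $k+1$, and use only $\lceil m/m_k\rceil$ of its lanes. They hold $m'$ bits, where $m\le m'\le2m$. Repeat the following cycle.

* At depth $d_k$, overwrite all $m'$ bits by their majority and perform two identity steps.
* Run stage 2 of level $k+1$, treating the unused lanes as workspace.

We may take the constants in $R_k$ and $N_k$ large enough to cover this circuit too. As the two initial states, take the configurations produced by two fault-free identity steps from the all-zero and all-one rows. Lemma 6(iii) then applies from the start.

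By the bound on the first term in Eq. (21), a cycle is broken with probability at most $e^{-3m_{k+1}}\le e^{-m}$. If it is not broken, the majority changes only if $\sum Z\ge m/2$, where the sum runs over its stores of level $k$. Equation (20) gives

$$
\langle e^{\sum Z}\rangle\le(1+\phi_k)^{N_{k+1}}\le e.
$$

The error probability per cycle is therefore at most $4e^{-m/2}$. A union bound up to the first end of a cycle after $t$, and the monotonicity of $\eta$, prove the first inequality in Eq. (17).

The entropy production equals the change of Shannon entropy, which is at most $n\ln4$, plus the mean sum of $\ln[w(x,x')/w(x',x)]$ over all jumps. Jumps at idle sites contribute zero to this sum. Each active location contributes at most a constant on average. By Eq. (19), a cycle has at most $Cm$ active locations per step on average.

Finally, $k^2\le\log_2m$ by Eq. (18). So $n\le m^C$, and a cycle lasts at most $e^{C(k+1)^3}\le m^{C\ln m}$ steps. This bounds the contribution of the last incomplete cycle and proves the second inequality. ∎

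## VI. Applications of the bounds

### A. Minimal entropy production from the decay of divergences

Let $D(t)$ be any of the divergences, or the mutual information, in Eq. (6), with $0<D(t)\le D(0)<\infty$. Its mean decay rate is $\Omega=t^{-1}\ln[D(0)/D(t)]$. For a chain as in Sec. II and $\gamma t\ge C\ln2n$, Theorem 1 can be inverted to give

$$
\frac{\Sigma(t)}{t}\ge\frac{\gamma}{C}\,\ln\frac{c\gamma}{\Omega}. \tag{22}
$$

The lower bounds on dissipation in [3] become strong when a divergence changes quickly. Equation (22) becomes strong when it changes slowly.

### B. The cost of keeping one bit

Let $\Sigma_{\min}(t)$ be the infimum of $\Sigma(t)$ over all chains that keep a bit until time $t$ with error probability at most $1/4$. Here we take $q=4$, $r=2$, $\kappa=\kappa_0$ and $n\le e^{c\gamma t}$, and we allow arbitrary time dependence of the rates.

Theorem 1 with $\eta(t)\ge1/2$ gives a lower bound. Theorem 3 with $m=\lceil4\ln\gamma t\rceil$ gives an upper bound. For large $\gamma t$,

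$$
c\,\gamma t\ln\gamma t\;\le\;\Sigma_{\min}(t)\;\le\;C\,\gamma t\ln\gamma t . \tag{23}
$$

The lower bound holds for every $q,r,\kappa$, with the corresponding constants.

### C. Relaxation of autonomous chains

For time-independent rates, apply Theorem 1 to the stationary solution, whose total entropy production rate is $\dot S$. Every nonzero eigenvalue $\omega$ of the generator obeys $|e^{\omega t}|\le\eta(t)$. Hence the relaxation rates and the mixing time satisfy

$$
-\mathrm{Re}\,\omega\ge c\gamma\,e^{-C\dot S/\gamma},\qquad
\gamma\,t_{\rm mix}\le C\big(\ln2n+e^{C\dot S/\gamma}\big). \tag{24}
$$

This applies, for example, to a polymer whose sites are modified by enzymes with finite-range rates obeying Eq. (2). At a fixed total power, the memory time of such a polymer grows at most logarithmically with its length.

## VII. Conclusions

For chains with local jump rates bounded above and below, entropy production sets a lower limit on the rate at which information is lost. The lifetime of a bit is at most exponential in the dissipated power, apart from a term logarithmic in the length. On the infinite line, translation-invariant autonomous systems are exponentially ergodic below a positive dissipation per site.

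The constants have not been optimized, and the threshold given by the proof is too small for numerical estimates. The construction that attains the exponential lifetime uses an external periodic protocol. As usual, the cost of generating that protocol is not included in $\Sigma$. Whether time-independent rates can attain the same lifetime is left open.

## Appendix A: The entropy inequality in Eq. (10)

Both sides of Eq. (10) are averages over $z$. We may therefore fix $z$, and write $p$ and $\pi$ for the conditional laws on $B$. Put $f=p/\pi$ and

$$
\mathcal E_i=\sum_{x,\;x'\sim_ix}\pi(x)\big(\sqrt{f(x')}-\sqrt{f(x)}\big)^2 .
$$

Detailed balance and the lower bound on the rates give $\sigma_i\ge c\,\mathcal E_i$. Let $H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. Then $H$ is a metric, and $H^2$ is an f-divergence bounded by $D_{KL}$.

For a subinterval $J$ of length at most $\ell$, let $\mathcal K_J$ resample $x_J$ from $\pi$ given the other sites. Conditionally on those sites, $\langle(\sqrt f-\sqrt{\langle f\rangle})^2\rangle\le2\,\mathrm{Var}\sqrt f$ under $\pi$. All conditional probabilities are at least $\theta^\ell$, and any two configurations of $J$ are joined by at most $\ell$ jumps. Hence

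$$
H^2(p,p\mathcal K_J)\le C(\ell)\sum_{k\in J}\mathcal E_k . \tag{A1}
$$

By the chain rule, $D_{KL}(p\|\pi)=\sum_ia_i$, where

$$
a_i=\big\langle D_{KL}\big(p(x_i|x_{<i})\,\|\,\pi(x_i|x_{<i})\big)\big\rangle_p .
$$

Since $\pi(x_i|x_{<i})\ge\theta$, comparison with the $\chi^2$-divergence gives

$$
a_i\le\frac4\theta\big\langle H^2\big(p(x_i|x_{<i}),\pi(x_i|x_{<i})\big)\big\rangle_p .
$$

Take $\ell=hr$ and $J=[i,i+\ell-1]\cap B$. Let $E$ consist of the next $r$ sites of $B$, or as many as remain. Apply the triangle inequality through the law of $x_i$ given $x_{<i}$ under $p\mathcal K_J$. The first distance is controlled by Eq. (A1).

The second distance compares the images of $p(x_E|x_{<i})$ and $\pi(x_E|x_{<i})$ under the same kernel $\pi(x_i|x_{<i},x_E)$. It vanishes if $E$ is empty. Otherwise, read the sites of $J$ from right to left in groups of $r$. Under $\pi(\cdot|x_{<i})$ these groups form a Markov chain started from $x_E$, with transition probabilities at least $\theta^r$. So the kernel has Dobrushin coefficient at most $(1-\theta^r)^h$. Using $H^2\le D_{KL}$ and the chain rule, we obtain

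$$
a_i\le\frac8\theta\Big[C(\ell)\sum_{k\in J}\mathcal E_k+(1-\theta^r)^h\sum_{k\in J\cup E}a_k\Big].
$$

Choose $h$ with $(8/\theta)(h+1)r(1-\theta^r)^h\le1/2$, and sum over $i$. This gives $\sum_ia_i\le C\sum_i\mathcal E_i$, which proves Eq. (10).

## Appendix B: Proof of Lemma 6

We describe the simulation of depth one. Higher depths are obtained by iteration.

Replace each bit by a cell of $b_0$ sites, with $b_0$ even. Among its even sites, a cell has a register and a buffer of 41 bits each. Its logical value is the majority of the register. Even sites keep their values unless they are written to. The odd sites form a scratch row, whose neighboring bits can communicate because the range is two.

A *task* computes a Boolean function of some stored bits in the scratch row, and writes the result to one even site. It initializes all the scratch bits it uses. Tasks running at the same time use disjoint scratch bits. A fault thus alters at most one stored bit, either directly or through the result of one task.

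A *round* with gate $f$ has two parts. First, each buffer bit is computed by a separate task, as $f$ of the majorities of the relevant registers. When all cells have finished, the buffers are copied to the registers, one task per bit. A task uses only the smallest interval of cells containing its inputs and its output. Cells take turns according to their index modulo five, so simultaneous tasks do not overlap.

A logical step consists of one round with the required gates, followed by 20 rounds with identity gates. All of this fits into constant dimensions $b_0$ and $b_1$. Property (i) holds by construction. Without faults, constant registers remain constant and follow the simulated circuit exactly, which gives (ii) by induction on the depth.

For (iii), *mark* the logical location $(i,t)$, where $t\ge2$, if the sparse set has at least 20 points in the cells $i-2,\dots,i+2$ during the logical steps $t-1$ and $t$.

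An unmarked location is correct. In each of these five cells, one of the 20 identity rounds of step $t-1$ is free of faults, and it makes the register constant. From then on, fewer than 20 stored bits are altered by faults. Every later majority of 41 bits that enters the computation of $(i,t)$ therefore has its intended value.

Each point of the sparse set is counted for at most ten logical locations. So $s$ given marks require at least $2s$ points among at most $10b_0b_1s$ locations. This has probability at most $(C_0\epsilon^2)^s$, with $C_0=2^{10b_0b_1}$. The marks are therefore $C_0\epsilon^2$-sparse.

Applying this argument $d$ times gives the probability $(C_0\epsilon)^{2^d}$. At each depth a mark looks back by one logical step of that depth. The total look-back is thus at most two logical steps of depth $d$. This proves (iii). ∎

## References

[1] N. Shiraishi, K. Funo, K. Saito. Speed limit for classical stochastic processes. *Phys. Rev. Lett.* **121**, 070601 (2018).

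[2] S. Ito, A. Dechant. Stochastic time evolution, information geometry, and the Cramér-Rao bound. *Phys. Rev. X* **10**, 021056 (2020).

[3] J. Karbowski. Bounds on the rates of statistical divergences and mutual information via stochastic thermodynamics. arXiv:2308.05597 (2023).

[4] Z. Goldfeld, G. Bresler, Y. Polyanskiy. Information storage in the stochastic Ising model. arXiv:1805.03027 (2018).

[5] R. Holley, D. Stroock. Uniform and $L^2$ convergence in one dimensional stochastic Ising models. *Commun. Math. Phys.* **123**, 85 (1989).

[6] B. Zegarliński. Log-Sobolev inequalities for infinite one dimensional lattice systems. *Commun. Math. Phys.* **133**, 147 (1990).

[7] T.M. Liggett. *Interacting Particle Systems*. Springer (1985).

[8] B.S. Cirel'son. Reliable storage of information in a system of unreliable components with local interactions. *Lecture Notes in Mathematics* **653**, 15 (1978).

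[9] P. Gács. Reliable cellular automata with self-organization. *J. Stat. Phys.* **103**, 45 (2001).

[10] C.H. Bennett, G. Grinstein. Role of irreversibility in stabilizing complex and nonergodic behavior in locally interacting discrete systems. *Phys. Rev. Lett.* **55**, 657 (1985).

[11] L. Gray. The positive rates problem for attractive nearest neighbor spin systems on $\mathbb Z$. *Z. Wahrsch. Verw. Gebiete* **61**, 389 (1982).

[12] N. Crawford, W. De Roeck. Stability of the uniqueness regime for ferromagnetic Glauber dynamics under non-reversible perturbations. *Ann. Henri Poincaré* **19**, 2651 (2018).

[13] M. Głuchowski, G. Menz. Ergodicity criterion for one-sided, one-dimensional IPS with a long-lived state. arXiv:2508.08459 (2025); Ergodicity without monotonicity: patch-positive spin systems. arXiv:2611.17861 (2026).

[14] I. Marcovici, S. Taati. Positive-rate PCA and IPS with stationary Bernoulli measures are rapidly forgetful. arXiv:2605.16904 (2026).

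[15] K. Tanabe. Thermodynamic limits of information storage under persistent noise. arXiv:2611.35518 (2026).

[16] S. Gopalakrishnan. Thermodynamic cost of locally maintaining a steady state. arXiv:2610.38925 (2026).

[17] T. Bergamaschi, C.-F. Chen, U. Vazirani. A structural theory of quantum metastability: Markov properties and area laws. arXiv:2510.08538 (2025).

[18] J. Schnakenberg. Network theory of microscopic and macroscopic behavior of master equation systems. *Rev. Mod. Phys.* **48**, 571 (1976).

[19] J.E. Cohen, Y. Iwasa, G. Rautu, M.B. Ruskai, E. Seneta, G. Zbaganu. Relative entropy under mappings by stochastic matrices. *Linear Algebra Appl.* **179**, 211 (1993).

[20] R. Holley, D. Stroock. In one and two dimensions, every stationary measure for a stochastic Ising model is a Gibbs state. *Commun. Math. Phys.* **55**, 37 (1977); J. Fritz. On the diffusive nature of entropy flow in infinite systems. *Commun. Math. Phys.* **133**, 331 (1990).

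[21] R. Bubley, M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. *Proc. 38th FOCS*, 223 (1997).

[22] M. Hairer, J.C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Progress in Probability* **63**, 109 (2011).

[23] H. Yamasaki, M. Koashi. Time-efficient constant-space-overhead fault-tolerant quantum computation. *Nat. Phys.* **20**, 247 (2024).

[24] D. Aharonov, M. Ben-Or. Fault-tolerant quantum computation with constant error rate. *SIAM J. Comput.* **38**, 1207 (2008); P. Aliferis, D. Gottesman, J. Preskill. Quantum accuracy threshold for concatenated distance-3 codes. *Quantum Inf. Comput.* **6**, 97 (2006).
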